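# The New York City Bar Problem: A Tight Trade-off between Rationality and Learning Time for Three or More Bars

Claude

*Autonomous unpublished manuscript*

**Keywords:** repeated games, learning, rationality, trembling hand, uncoupled dynamics, communication complexity

## Abstract

This paper asks how long it takes to learn an equilibrium of the New York City bar problem, the version of Arthur's El Farol problem with several bars. Each of $N$ numbered players has private values and a private crowding threshold at each bar, and may like or dislike a crowd. Players observe past attendance and tremble with a known probability $\tau\le 1/2$. The goal is play in which every intended action is within $\epsilon$ of a best reply.

For any fixed number $m\ge3$ of bars and any fixed $0<\epsilon\le1/5$, we show that the optimal number of rounds is $N/\sqrt{1+\tau N}$, up to polylogarithmic factors. The lower bound holds for every uncoupled procedure. When $\tau N$ exceeds a constant, the upper bound is attained by a belief-based rule, of unrestricted computational cost, under which players always intend exact best replies and their beliefs become accurate. Under the same condition, polylogarithmically many rounds suffice if there is one bar or if nobody likes a crowd.

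## 1 Introduction

In Arthur's Santa Fe bar problem [1], people decide each week whether to visit a bar that is pleasant only when it is not crowded. Greenwald, Mishra and Parikh [12] extended the story to a city with several bars, which they called the *New York City bar problem* (NYCBP). They also noted that a player might be drawn to a crowd rather than repelled by it. We study the following scenario.

> *Every week, each of $N$ people chooses one of $m$ bars or stays home. Each person has her own idea of when each bar is crowded and of how much she would enjoy it, crowded or not. Nobody knows anyone else's tastes. Attendance figures are published. Now and then, a person ends up somewhere she did not intend to go.*

The thesis of [12] is that strict rationality obstructs learning and that a little irrationality helps. Its authors prove that, in the one-bar game and for most capacities, players who toss a fair coin when nearly indifferent cannot be both *rational* (best replying to their beliefs) and *predictive* (holding accurate beliefs). Their simulations show learners with a trembling hand settling near equilibrium. This leaves a quantitative question. How much learning does a given amount of irrationality buy?

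We answer this question for three or more bars. If each player trembles with probability $\tau\le1/2$, then the best possible learning time is, up to powers of $\log N$,

$$\frac{N}{\sigma},\qquad\text{where }\ \sigma=\sqrt{1+\tau N}.$$

With perfectly steady hands the players need about $N$ weeks, so no method does much better than having them announce their tastes one at a time. With a constant tremble rate they need about $\sqrt N$ weeks.

The reason is that trembles blur attendance on the scale $\sigma$. At that resolution the demand of the whole city has a description of about $N/\sigma$ bits, and each substantial forecasting error reveals one bit. Conversely, groups of about $\sigma$ crowd-seekers and crowd-avoiders can be wired into a maze of size $N/\sigma$, whose dead ends are the only equilibria. Three bars give the maze three dimensions, so that its corridors need not cross.

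### 1.1 Overview

Section 2 proves the negative result, a lower bound for all uncoupled procedures (Theorem 2.2). Section 3 proves the positive results. Theorem 3.1 gives polylogarithmic learning time for one bar or for negative externalities only, provided $\tau N$ exceeds a constant. Theorem 3.2 matches the lower bound.

The impossibility theorems of Nachbar [21] and Foster and Young [8] concern whether rational players can learn to predict at all. Kakade and Foster [17] show that approximate best replies to suitable public forecasts give approximate equilibrium most of the time, but they do not determine the optimal speed. Convergence is also known under further structure: in market entry games [7], and in large anonymous games whose best-reply dynamics converge [18].

The link between learning time and communication is due to Conitzer and Sandholm [5] and Hart and Mansour [13]. The lower bounds for approximate equilibria in [2, 3, 11] use games in which each player has a very large payoff description. In our hard instances a player has four relevant actions, and her payoffs fit in $O(\log N)$ bits. For anonymous games, Goldberg and Turchetta [9] study payoff queries, with an algorithm for two actions, and Liu [20] proves conditional lower bounds on computation. We know of no earlier tight polynomial bound on uncoupled learning time for games of the present kind, nor of a tight trade-off between that time and the tremble rate.

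Several tools are borrowed. The lower bound starts from a theorem of Göös and Rubinstein [11]. Encoding paths in a vector field goes back to Hirsch, Papadimitriou and Vavasis [15], and Hollender and Rubinstein [16] obtained polynomial communication lower bounds for fixed points in constant dimension. We need a lossless encoding as a *sum* of two private fields that threshold players can generate. The upper bounds use smoothing by trembles [4, 9], the halving algorithm [19], dyadic summaries of point sets [14], and nested binary search for monotone maps [6].

## 2 Theoretical Implications

This section shows that, with three or more bars, no uncoupled procedure learns substantially faster than $N/\sigma$. Throughout the paper, $N$ is large, and constants may depend on $m$ and $\epsilon$ but never on $N$ or $\tau$. Unmarked norms and distances are taken in the maximum norm.

### 2.1 Formalization

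The players are $n=1,\dots,N$. The actions are $0$ (home) and the bars $j=1,\dots,m$. Player $n$ has a capacity $c_{nj}\in\{0,\dots,N\}$ for each bar. Bar $j$ is *undercrowded for her* if fewer than $c_{nj}$ other players attend it. She receives $\alpha_{nj}$ at bar $j$ if it is undercrowded for her, $\beta_{nj}$ if it is not, and $\gamma_n$ at home. All payoffs lie in $[0,1]$. The externality is *negative* if $\alpha_{nj}\ge\beta_{nj}$, and *positive* otherwise.

In each round, every player independently draws an *intended* action from a mixed strategy $q_n$. With probability $\tau\in[0,1/2]$, independently of everything else, it is replaced by a uniformly random action. The attendance at each bar is then made public.

**Definition 2.1** *A profile $(q_n)$ is a* $(\tau,\epsilon)$-equilibrium *iff, for every $n$, every action in the support of $q_n$ has expected payoff within $\epsilon$ of the best action, given the other players' strategies and trembles.*

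For $\tau=0$ this is the usual well-supported approximate Nash equilibrium.

**Definition 2.2** *A* belief *of player $n$ assigns to each bar a probability that it is undercrowded for her. She is* rational *iff she intends only best replies to her belief. She is* $\epsilon$-predictive *in a round iff each of these probabilities is within $\epsilon$ of the true one.*

These are the notions of [12], adapted to several bars and to trembles. If all players are rational and $\epsilon/2$-predictive, then their profile is a $(\tau,\epsilon)$-equilibrium.

**Definition 2.3** *In an* uncoupled procedure, *the strategy $q_n$ used in each round is a function of $N,m,\tau$, the index $n$, player $n$'s own payoffs and past actions, the attendance history, and private or shared random bits.*

An uncoupled procedure need not be rational, and it may use attendance to send messages. Let $T(N,m,\tau,\epsilon)$ be the least $T$ for which some uncoupled procedure, in every instance and with probability at least $2/3$, plays a $(\tau,\epsilon)$-equilibrium in one of the first $T$ rounds.

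### 2.2 A Flow Problem

Let $H$ be a directed graph on $\{1,\dots,K\}$, let $\Sigma$ be a finite set, and let $g:\Sigma\times\Sigma\to\{0,1\}$. For each edge $e$, Alice holds $a_e\in\Sigma$ and Bob holds $b_e\in\Sigma$. The edge is *active* if $g(a_e,b_e)=1$. A vertex $u$ is *unbalanced* if its active out-degree minus its active in-degree differs from $\mathbf 1[u=1]$. An unbalanced vertex always exists.

**Theorem 2.1** (Göös and Rubinstein [11, Lemmas 3 and 4], using [10]) *There are a fixed $\Sigma$ and $g$, and for each large $K$ a graph $H$ of bounded degree, such that finding an unbalanced vertex with probability $2/3$ requires $K/\log^{O(1)}K$ bits of communication.*

The result in [11] is stated for the End-of-Line problem, of which every unbalanced vertex is a solution. Loops may be discarded, and isolated vertices may be added to reach a given $K$. We fix these $\Sigma,g,H$.

### 2.3 Sums of Vector Fields

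Demand is a sum over players. We therefore need a field $P+Q$, with $P$ known to Alice and $Q$ to Bob, whose zeros reveal unbalanced vertices. The following standard type of fact about subspace arrangements lets us build one without a case analysis.

For finite sets $\mathcal A,\mathcal B$ and $E\subseteq\mathcal A\times\mathcal B$, let

$$X_E=\{(P,Q)\in(\mathbb R^3)^{\mathcal A}\times(\mathbb R^3)^{\mathcal B}:\ P_a+Q_b\ne0\text{ for all }(a,b)\in E\}.$$

A continuous map $S^2\to X_E$ has one *degree* for each $(a,b)\in E$, namely that of $P_a+Q_b$ as a map into $\mathbb R^3\setminus\{0\}$.

**Lemma 2.1** *The space $X_E$ is simply connected, and the degrees define an isomorphism $\pi_2(X_E)\to\mathbb Z^E$. In particular, any list of degrees can be realized, and a map whose degrees all vanish extends to the ball.*

**Proof.** The space $X_E$ is the complement of the subspaces $L_{ab}=\{P_a+Q_b=0\}$. Each has codimension 3, and any two meet in codimension 6. By general position, $X_E$ is connected and simply connected.

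Extend a given map of $S^2$ to the ball, inside the ambient vector space. Perturb the extension to be transverse to every $L_{ab}$ and to miss their pairwise intersections. The class of the map is then a signed sum of small spheres, each linking a single $L_{ab}$.

The set of points of $L_{ab}$ that lie on no other subspace is connected. Hence all small spheres linking $L_{ab}$ are homotopic, up to orientation. Such a sphere has degree $\pm1$ at $(a,b)$ and degree $0$ at every other pair. The abelian group $\pi_2(X_E)$ is thus generated by $|E|$ elements that map to a basis of $\mathbb Z^E$. ∎

For $y$ in a cube $[0,L]^3$, let $\mathcal N(y)$ be the normal cone. It consists of the vectors $v$ with $v_j\le0$ if $y_j=0$, with $v_j\ge0$ if $y_j=L$, and with $v_j=0$ otherwise. Write $\phi(t)=\min(1,\max(0,t))$.

**Lemma 2.2** *There are constants $\ell$ and $C$ with the following property. Put $L=\ell K$. There is a public list $\mathcal W$ of at most $CK$ points of $\{-1,0,\dots,L-1\}^3$, in which no value occurs more than $C$ times in any one coordinate. From their own inputs, Alice and Bob can compute vectors $\theta^A_w$ and $\theta^B_w$ in $\{-1,0,1\}^3$, for $w\in\mathcal W$, such that*

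$$F(y)=\sum_{w\in\mathcal W}(\theta^A_w+\theta^B_w)\prod_{d=1}^3\phi(y_d-w_d)\tag{1}$$

*is $C$-Lipschitz on $[0,L]^3$. Moreover, if $\operatorname{dist}(F(y),\mathcal N(y))<1$, then $y/\ell\in[u-1,u]^3$ for some unbalanced vertex $u$.*

**Proof.** *Step 1: routing.* Divide $[0,K]^3$ into unit cells indexed by $\{1,\dots,K\}^3$. Route each edge $(u,v)$ of $H$ along three axis-parallel runs of cells:

$$(u,u,u)\to(v,u,u)\to(v,v,u)\to(v,v,v).$$

Call a cell *special* if it is diagonal or is a bend of some route. Since $H$ has bounded degree, each line of cells carries $O(1)$ routes, and each plane of cells contains $O(1)$ special cells.

The lines in use have the forms $(\cdot,u,u)$, $(v,\cdot,u)$ and $(v,v,\cdot)$. Comparing coordinates shows that two such lines of different directions can meet only in a special cell. Hence every other cell is either *empty*, with no route through it, or *straight*, with the same routes crossing two opposite faces and none crossing the other four.

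Send one unit of flow along the route of each active edge. Call a cell *violated* if its net outflow differs from $1$, for the corner cell $[0,1]^3$, or from $0$, for any other cell. The violated cells are exactly the cells $(u,u,u)$ with $u$ unbalanced.

*Step 2: the outer boundary.* Let $\mathbf 1=(1,1,1)$. On the boundary of $[0,K]^3$, put $Q=0$. Put $P=-\mathbf 1$ there as well, except on the three outer faces of the corner cell. On those faces, with $t=\max_d y_d$, put

$$P_j(y)=-1+2\max(0,1-2y_j)\min(1,2-2t).$$

This equals $-1$ when $t=1$, so $P$ is continuous. If $t\le1/2$, then $P_j=1$ for a coordinate with $y_j=0$. If $t\ge1/2$, then $P_j=-1$ for a coordinate with $y_j=t>0$. It follows that $\operatorname{dist}(P+Q,\mathcal N(y))\ge1$ on the whole boundary of $[0,K]^3$.

The three outer faces of the corner cell form a disc whose rim is mapped to $-\mathbf 1$. Let $d_0$ be the degree of $P$ on this disc, oriented as part of the boundary of the cell.

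*Step 3: interior faces.* Orient each interior face as part of the boundary of the adjacent cell with the smaller coordinate. Suppose that $p$ routes cross the face, listed in a fixed order of the edges of $H$. The flow through the face in the positive direction is a function $\Phi(a,b)$ of Alice's symbols $a\in\Sigma^p$ and Bob's symbols $b\in\Sigma^p$.

By Lemma 2.1 there is a map from the face into $X_{\Sigma^p\times\Sigma^p}$ such that $P_a=-\mathbf 1$ and $Q_b=0$ on the rim, and $P_a+Q_b$ has degree $-d_0\Phi(a,b)$ for all $(a,b)$. Fix one such map for each axis and each pattern of crossing directions, choosing the constant map when $p=0$. On this face Alice uses $P_a$ and Bob uses $Q_b$, for their actual symbols.

*Step 4: cells.* On an empty cell, use the constants $P=-\mathbf 1$ and $Q=0$. On a straight cell, extend the map of the two crossed faces so that it does not vary along the routes.

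For a special cell, let $\mathcal A$ and $\mathcal B$ be the possible lists of Alice's and Bob's symbols on its faces. Let $E$ be the set of pairs for which the cell is not violated. Steps 2 and 3 define a map from the boundary of the cell into $X_E$. Its degree at $(a,b)$ is $d_0(1-\text{outflow})$ for the corner cell and $-d_0\cdot\text{outflow}$ for any other cell. These degrees vanish on $E$, so Lemma 2.1 extends the map to the cell. Fix one extension for each of the finitely many types of cell.

We now have continuous fields $P$ and $Q$, known to Alice and Bob respectively. They are assembled from a finite set of pieces that does not depend on $K$. By compactness and Step 2, there is a constant $c>0$ such that $\operatorname{dist}(P+Q,\mathcal N(y))\ge c$ at every $y$ that lies in no violated cell.

*Step 5: discretization.* Multiply $P$ and $Q$ by a constant $M\ge 2/c$. Round their values to integer vectors on the grid of mesh $1/\ell$, and interpolate trilinearly. For large constants $M$ and $\ell$, uniform continuity shows that this changes $M(P+Q)$ by at most $Mc/2$. The distance to the cone $\mathcal N(y)$ is therefore at least $1$ outside the violated cells. Rescale the domain by $\ell$. The sum $F$ of the two new fields is Lipschitz with a constant independent of $K$.

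A piecewise trilinear function on $[0,L]^3$ has an expansion in the products $\prod_d\phi(y_d-w_d)$. The coefficient at $w$ is the mixed third difference over the vertices of $w+[0,1]^3$, where the function is given the value zero whenever a coordinate equals $-1$. For each of the two fields these coefficients are bounded integers.

If all $w_d\ge0$, the coefficient vanishes unless the small cube lies in a special cell, because on every other cell the field is constant along some axis. If some $w_d=-1$, the coefficient is a lower-order difference on the outer boundary. Apart from the constant term, it vanishes away from the corner cell. List each remaining $w$ a constant number of times, so that its coefficient can be split into vectors with entries in $\{-1,0,1\}$. The bounds on $\mathcal W$ follow from Step 1. ∎

### 2.4 The Lower Bound

We now generate the field (1) with threshold players. Each of them receives $1/4$ at home and $0$ at every bar other than $1,2,3$.

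It is convenient first to describe *nominal* payoffs, which depend on a vector $z\in\mathbb R^3$. A *literal* at bar $d$ is a constant $0$ or $1$, an indicator $\mathbf 1[z_d\ge\zeta]$, or the complement of such an indicator. We call $\zeta$ its *level*. The *nominal demand* of a group of players counts their best replies at each of the three bars.

**Lemma 2.3** *Let $X,Y,Z$ be literals at three distinct bars, and let $\theta\in\{-1,0,1\}$. There is a group of twelve players, called a* block, *whose nominal demand at these bars is $(6,\ 3,\ 1+\theta XYZ)$ for every $z$. Each player's payoff at each bar is a constant times a literal, and no new levels are used. Each player's best reply beats her other actions by at least $1/4$.*

**Proof.** Consider four players.

| Payoffs at the three bars | Demand |
|---|---|
| $(1-X,\ \tfrac34(1-Y),\ \tfrac12Z)$ | $(1-X,\ X(1-Y),\ XYZ)$ |
| $(1-X,\ \tfrac34Y,\ 0)$ | $(1-X,\ XY,\ 0)$ |
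| $(X,\ \tfrac34,\ 0)$ | $(X,\ 1-X,\ 0)$ |
| $(X,\ 0,\ 0)$ | $(X,\ 0,\ 0)$ |

Their total demand is $(2,1,XYZ)$. A block consists of three such teams. For $\theta=1$, give them the products $XYZ$, $1$ and $0$. For $\theta=0$, use $1$, $0$ and $0$. For $\theta=-1$, use $1-X$, $X(1-Y)$ and $XY(1-Z)$, whose sum is $1-XYZ$. ∎

**Theorem 2.2** *For every fixed $m\ge3$, uniformly in $\tau\in[0,1/2]$,*

$$T(N,m,\tau,1/5)\ \ge\ \frac{N}{\sigma\,\log^{O(1)}N}.$$

**Proof.** *The population.* Let $r$ be a large constant integer, chosen below. The constants $C_1,C_2,C_3$ in this proof do not depend on $r$. Take $\mathcal W$, $L$ and $F$ from Lemma 2.2, and put

$$A=r^3\lceil\sigma\rceil,\qquad h=A/r,\qquad z_0=20\,|\mathcal W|\,A.$$

For each $w\in\mathcal W$, each target bar $j\in\{1,2,3\}$ and each $i\in\{1,\dots,r\}^3$, Alice creates $\lceil\sigma\rceil$ blocks. Their bars are in cyclic order with $j$ last, and their sign $\theta$ is the $j$th entry of $\theta^A_w$. Their literal at bar $d$ is

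$$\mathbf 1[z_d\ge z_0+Aw_d+hi_d]$$

if $w_d\ge0$, and is the constant $1$ if $w_d=-1$. Bob does the same with $\theta^B_w$.

For each bar $d\le3$ and each $\zeta\in\{z_0+1,\dots,z_0+AL\}$, add one *follower*. Her payoff is $\mathbf 1[z_d\ge\zeta]$ at bar $d$ and $0$ at the other bars.

This uses $72|\mathcal W|A+3AL=O(KA)$ players, so we may take $K=\Theta(N/\sigma)$. All remaining players receive $0$ at every bar.

Given $z$, let $y$ be the point of $[0,L]^3$ obtained by clipping each coordinate of $(z-z_0\mathbf 1)/A$. Let $\hat y=\lfloor ry\rfloor/r$, coordinatewise. For given $w$, the number of values of $i_d$ whose literal equals $1$ is $r\phi(\hat y_d-w_d)$. The constant terms of three blocks with different targets add up to $6+3+1=10$ at each bar. Hence the total nominal demand is

$$D(z)=z_0\mathbf 1+\lfloor Ay\rfloor+A\,F(\hat y).\tag{2}$$

At each bar, the levels used by blocks are spaced $h$ apart, and each is used by at most $72Cr^2\lceil\sigma\rceil=72Ch$ players. The followers use one level per integer. Therefore, for every $z$ and every $\rho\ge0$,

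$$\#\{\text{players having, at some bar }d\text{, a level within }\rho\text{ of }z_d\}\le C_1(\rho+h).\tag{3}$$

To obtain an actual instance, put $\mu(\zeta)=(1-\tau)\zeta+\tau N/(m+1)$. Replace each event $z_d\ge\zeta$ by the event that at least $\mu(\zeta)$ other players attend bar $d$. The resulting payoffs have the threshold form of Section 2.1.

*Equilibria.* Let $(q_n)$ be a $(\tau,1/5)$-equilibrium, and put $z_d=\sum_nq_n(d)$. Let $J$ be the number of players who do not intend their nominal best reply at $z$ with probability one. Then

$$\|z-D(z)\|\le J.\tag{4}$$

For a player with a pure intention, the indicator of attending a given bar has variance at most $\tau$. So, from any player's point of view, the number of others at bar $d$ has variance at most $\tau N+J$. Its mean is within $1$ of $\mu(z_d)$.

Put $\rho=2+16\sqrt{\sigma^2+J}$. If $|z_d-\zeta|\ge\rho$, then this mean lies on the nominal side of $\mu(\zeta)$, at distance at least $8\sqrt{\sigma^2+J}$. By Chebyshev's inequality, the corresponding literal takes its nominal value with probability at least $63/64$.

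Consider a player none of whose levels is within $\rho$ of the corresponding $z_d$. Her nominal best reply beats every other action by at least $1/4-2/64>1/5$ in expectation. She must therefore intend it with probability one. By (3) and $\sigma\le h$,

$$J\le C_1(\rho+h)\le C_1\bigl(19h+16\sqrt J\bigr),\qquad\text{so}\qquad J\le C_2h.$$

The vector $(z-z_0\mathbf 1)/A-y$ lies in $\mathcal N(y)$. Combining (2), (4) and the Lipschitz bound on $F$,

$$\operatorname{dist}(F(y),\mathcal N(y))\le\frac{J+1}{A}+\|F(y)-F(\hat y)\|\le\frac{C_3}{r}.$$

Choose $r>C_3$. By Lemma 2.2, $y/\ell$ lies in the cell of an unbalanced vertex.

*Simulation.* Given an uncoupled procedure, Bob simulates the players in his blocks and Alice simulates all the others. In each round they exchange the attendance generated by their own players, so that the simulation can continue. They also exchange their contributions to $z$, rounded to integers. This locates $y$ to within distance $1$ and leaves $O(1)$ candidate vertices. Each candidate can be tested for imbalance with $O(1)$ bits.

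A round thus costs $O(\log N)$ bits, and any round that is an equilibrium reveals an unbalanced vertex. Theorem 2.1 gives $T\log N\ge K/\log^{O(1)}K$. ∎

**Corollary 2.1** *With $m\ge3$ bars, no uncoupled procedure can guarantee, with probability $2/3$, a round in which all players are rational and $1/10$-predictive within fewer than $N/(\sigma\log^{O(1)}N)$ rounds.*

## 3 Practical Implications

This section gives learning rules that meet the lower bound. We count rounds of play and place no restriction on computation. Fix $m\ge1$ and $0<\epsilon<1$, and put

$$\kappa=(m+1)\bigl(16(m+3)/\epsilon\bigr)^2.$$

When $\tau N\ge\kappa$, the rules are belief-based. A player's belief is a deterministic function of the attendance history, her index and her own capacities, and she is rational in every round.

### 3.1 Learning Algorithms

Assume that $\tau N\ge\kappa$, and put

$$\eta=\frac\epsilon4,\qquad\lambda=\sqrt{\frac{m+1}{\tau N}},\qquad\delta=\frac{\eta}{4\lambda}.$$

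Then $\delta\ge m+3$ and $\delta=\Theta(\sigma)$.

Let $S_z$ be the attendance at a given bar among $N-1$ players, exactly $z$ of whom intend to go there. Its law does not depend on what the rest intend, and it is stochastically increasing in $z$.

**Lemma 3.1** *The total variation distance between $S_z$ and $S_{z+1}$ is at most $\lambda$.*

**Proof.** Let $Y$ be the contribution of the $N-2$ players whose intentions are the same in both cases. It suffices to bound the distance between $Y$ and $Y+1$.

Condition on which of these players tremble to either home or the given bar, and on the actions of the rest. The number $B$ of the former is binomial with parameters $N-2$ and $p=2\tau/(m+1)$. Conditionally, $Y$ is a constant plus a binomial variable with parameters $B$ and $1/2$. The distance between this variable and its unit shift equals its largest point probability, which is at most $(B+1)^{-1/2}$. Finally,

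$$\mathbb E\,(B+1)^{-1/2}\le\bigl(\mathbb E\,(B+1)^{-1}\bigr)^{1/2}\le\bigl((N-1)p\bigr)^{-1/2}\le\lambda.\qquad∎$$

**Forecasts.** A *forecast* is a point $x$ of the grid $\Gamma=\{0,\frac1N,\frac2N,\dots,N\}^m$. All players compute the same forecast from the attendance history. Given $x$, player $n$ supposes that

$$z_{nj}=\min\Bigl(N-1,\ \Bigl\lfloor x_j+\frac{n-1}{N}\Bigr\rfloor\Bigr)$$

other players intend to visit bar $j$. Her belief for bar $j$ is $\Pr[S_{z_{nj}}<c_{nj}]$, rounded down to a multiple of $\eta$. She intends a best reply to this belief, breaking ties in favor of the lowest-numbered action.

Let $R_j(x)$ be the number of players who then intend bar $j$. One grid step in one coordinate of $x$ changes $z_{nj}$ for at most one player. Hence

$$\|R(x)-R(x')\|\le1\quad\text{whenever }x,x'\text{ are one grid step apart}.\tag{5}$$

**Lemma 3.2** *If $\|R(x)-x\|\le3\delta+m+1$, then under forecast $x$ every player is $\epsilon/2$-predictive, and play is a $(\tau,\epsilon)$-equilibrium.*

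**Proof.** The number of other players who really intend bar $j$ is within $1$ of $R_j(x)$, and $z_{nj}$ is within $1$ of $x_j$. The two numbers differ by at most $3\delta+m+3\le4\delta$. By Lemma 3.1, the corresponding probabilities differ by at most $4\delta\lambda=\eta$. Rounding adds at most $\eta$. ∎

**Measurements.** Suppose that the players keep fixed pure intentions, with counts $R$. The attendance at bar $j$ has mean $(1-\tau)R_j+\tau N/(m+1)$ and variance at most $\tau N$. By Bernstein's inequality, for any $\delta'>0$, averaging over

$$O\bigl((1+\tau N/\delta'^2+1/\delta')\log N\bigr)\tag{6}$$

rounds determines $R$ to within $\delta'$, except with probability $N^{-3}$.

In particular, holding a forecast $x$ for $O(\log N)$ rounds gives a public estimate $\tilde R(x)$ with error at most $\delta$. We call this a *measurement*. Each algorithm below makes fewer than $N^2$ measurements, so all of them are accurate with probability at least $1-1/N$. The proofs assume this event.

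### 3.2 One-bar Problem and Pure Congestion

**Theorem 3.1** *Suppose that $\tau N\ge\kappa$, and that either $m=1$ or all externalities are negative. There is a belief-based rule under which all players are rational in every round. With probability at least $1-1/N$, after $O(\log^{m+1}N)$ rounds they are all $\epsilon/2$-predictive and play a fixed $(\tau,\epsilon)$-equilibrium forever.*

**Proof.** Put $G(x)=R(x)-x$. By (5), one grid step changes $G_j$ by at most $2$. Moreover,

$$G_j\text{ is nondecreasing in }x_i\text{ for every }i\ne j.\tag{7}$$

This is vacuous for $m=1$. With negative externalities, raising $x_i$ can only make bar $i$ less attractive, so no player abandons bar $j$.

We define a recursive search at each depth $d\le m$. Its input is a pair of grid points $l\le u$ that agree in all coordinates after the $d$th and satisfy

$$G_j(l)\ge-\delta-2,\qquad G_j(u)\le\delta+2\qquad(j\le d).$$

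Its output is a point $y$ between $l$ and $u$ with $|G_j(y)|\le\delta+2$ for all $j\le d$. At depth $0$ it returns $l$.

At depth $d\ge1$, let $t$ be a median grid value between $l_d$ and $u_d$. Call the search of depth $d-1$ on copies of $l$ and $u$ whose $d$th coordinates are set to $t$. This input is admissible by (7). Measure $G_d$ at the returned point $y$.

Suppose that the estimate is nonnegative, so that $G_d(y)\ge-\delta$.

- If $t=u_d$, return $y$. This is correct because (7) gives $G_d(y)\le G_d(u)\le\delta+2$.
- If $t<u_d$, replace $l$ by the point one grid step above $y$ in coordinate $d$, and repeat. The input conditions persist, by (7) and the bound of $2$ per step.

A negative estimate is treated symmetrically, with the roles of $l$ and $u$ exchanged.

Each repetition halves the range of coordinate $d$, so the search of depth $m$ makes $O(\log^mN)$ measurements. Start it from $l=(0,\dots,0)$ and $u=(N,\dots,N)$, and keep its output as the forecast forever. Lemma 3.2 completes the proof. ∎

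This does not conflict with the impossibility theorem of [12]. Our players tremble, and near indifference they act on slightly different beliefs instead of tossing a coin. Section 2.4 of [12] already observes that small disagreements can break the paradox.

### 3.3 Many-bar Problem

Without (7), binary search is unavailable. We use instead the fact that $R$ has a short approximate description.

**Lemma 3.3** *Suppose that $\tau N\ge\kappa$. There is a public finite set $\mathcal H$ of functions $\Gamma\to[0,N]^m$, with*

$$\log|\mathcal H|=O\bigl((N/\delta)\log^{2m+1}N\bigr),$$

*such that in every instance some member of $\mathcal H$ is within $\delta$ of $R$ at every point.*

**Proof.** A player's belief about bar $j$ is monotone in $x_j$ and takes at most $1+1/\eta$ values. Her choice is therefore constant on each of $O(1)$ boxes that partition $\Gamma$. The indicator of a box is a signed sum of at most $2^m$ orthant indicators. Thus, for each $j$,

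$$R_j(x)=\sum_{y\le x}\nu(y)$$

for integers $\nu(y)$ with $\sum_y|\nu(y)|=O(N)$.

Number the grid values on each axis consecutively, and consider dyadic intervals at $s=O(\log N)$ scales. A *dyadic box* is a product of such intervals. Every point lies in $s^m$ dyadic boxes. Every set $\{y\le x\}$ is a disjoint union of a public family $\mathcal D(x)$ of at most $s^m$ of them. Writing $\nu(B)=\sum_{y\in B}\nu(y)$, we have

$$R_j(x)=\sum_{B\in\mathcal D(x)}\nu(B),\qquad\sum_B|\nu(B)|=O(Ns^m).$$

Discard every box with $|\nu(B)|<\delta/s^m$. This changes each $R_j(x)$ by at most $\delta$ and leaves $O(Ns^{2m}/\delta)$ boxes. Each remaining box and its value can be described in $O(\log N)$ bits. Let $\mathcal H$ consist of all functions with such a description for each $j$, clipped to $[0,N]$. ∎

**Theorem 3.2** *For every fixed $m\ge1$ and every $\tau\in[0,1/2]$, there is an uncoupled procedure that, with probability at least $1-1/N$, plays a fixed $(\tau,\epsilon)$-equilibrium forever after*

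$$O\Bigl(\frac N\sigma\log^{2m+2}N\Bigr)$$

*rounds. If $\tau N\ge\kappa$, the procedure is belief-based, all players are rational in every round, and on the same event they are $\epsilon/2$-predictive from that time on.*

**Proof.** *Case 1: $\tau N\ge\kappa$.* The players maintain a public set $\mathcal V$ of hypotheses, initially $\mathcal H$. They repeat the following phase.

1. For each $x\in\Gamma$, let $M(x)$ be a coordinatewise median of the values $f(x)$, $f\in\mathcal V$. Extend $M$ multilinearly to a continuous map of $[0,N]^m$ into itself.
2. By Brouwer's theorem, $M$ has a fixed point. Choose one, $x^*$, by a fixed rule. Measure $R$ at the $2^m$ corners of a grid cell containing $x^*$.
3. If $\|M(v)-\tilde R(v)\|\le2\delta$ at every corner $v$, stop and keep one corner as the forecast forever.
4. Otherwise, delete every $f\in\mathcal V$ for which $\|f(v)-\tilde R(v)\|>2\delta$ at some corner.

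The hypothesis supplied by Lemma 3.3 is never deleted. Each execution of step 4 deletes at least half of $\mathcal V$, by the definition of a median. There are therefore at most $1+\log_2|\mathcal H|$ phases, each of $O(\log N)$ rounds.

When the algorithm stops, $\|M(v)-R(v)\|\le3\delta$ at every corner. By (5), the values of $R$ at any two corners differ by at most $m$. Since $x^*=M(x^*)$ is a convex combination of the values $M(v)$, every corner satisfies $\|R(v)-x^*\|\le3\delta+m$. Hence $\|R(v)-v\|\le3\delta+m+1$, and Lemma 3.2 applies.

*Case 2: $\tau N<\kappa$.* Here $\sigma=O(1)$. The players take turns announcing their capacities and their payoffs, the latter rounded to multiples of $\epsilon/4$. This takes $O(N\log N)$ bits in all. The speaker sends a bit by intending either bar 1 or home, while everyone else intends home. By (6) with $\delta'=1/3$, each bit is read correctly in $O(\log N)$ rounds, except with probability $N^{-3}$.

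All players then select the same Nash equilibrium of the rounded game with trembles. Every intended action is a best reply for the rounded payoffs, and hence an $\epsilon$-best reply for the true ones. ∎

Theorems 2.2 and 3.2 together give the trade-off.

**Corollary 3.1** *For every fixed $m\ge3$ and $0<\epsilon\le1/5$, there is a constant $C$ such that, for all large $N$ and all $\tau\in[0,1/2]$,*

$$\frac{N}{\sqrt{1+\tau N}}\,\log^{-C}N\ \le\ T(N,m,\tau,\epsilon)\ \le\ \frac{N}{\sqrt{1+\tau N}}\,\log^{C}N.$$

### 3.4 Generalizations

A patron may want a bar that is neither empty nor packed. The trade-off is unchanged for such tastes.

**Corollary 3.2** *Fix $V\ge1$. Corollary 3.1 remains true if each player's payoff at each bar may be any function of the number of others there, with values in $[0,1]$ and total variation at most $V$. In particular, it holds for single-peaked payoffs.*

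**Proof.** The class contains the threshold payoffs, so the lower bound is inherited. Single-peaked payoffs also contain them and have total variation at most $2$.

For the upper bound, first let $\tau N\ge\kappa$, and let $\pi$ be one of the payoff functions. By Lemma 3.1, $U(z)=\mathbb E\,\pi(S_z)$ is $\lambda$-Lipschitz. Since $S_z$ is stochastically increasing, $U$ is a difference of two nondecreasing functions, each with range of length at most $V$. Round both down to multiples of $\eta$. The resulting estimate is within $\eta$ of $U$ and changes value $O(V/\eta)$ times.

Let each player maximize her estimates at $z_{nj}$. Then (5) and Lemma 3.3 hold as before. At the final forecast every estimate is within $2\eta$ of the true expected payoff, so every intended action is an $\epsilon$-best reply.

If $\tau N<\kappa$, each player announces step functions with $O(V/\epsilon)$ steps that are within $\epsilon/4$ of her payoffs. The proof of Case 2 then applies. ∎

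## 4 Conclusion

With three or more bars and externalities of both signs, the time needed to learn a $(\tau,\epsilon)$-equilibrium is $N/\sqrt{1+\tau N}$, up to polylogarithmic factors. A constant expected number of trembles per week, in the whole city, is enough to make rationality compatible with approximate predictivity. More trembles shorten the wait, at a rate that no uncoupled procedure can improve by more than logarithmic factors.

Three questions remain. First, for exactly two bars with externalities of both signs we have only the upper bound, since the lower bound uses three dimensions to keep routes from crossing. Second, the lower bound requires every intended action to be nearly optimal, as rationality and predictivity imply. It makes no claim about the weaker notion of $\epsilon$-Nash equilibrium, in which players may deliberately put small weight on bad actions. Third, the rule of Theorem 3.2 uses numbered players and an exponentially large set of hypotheses. We do not know whether a rule as simple as the additive or multiplicative updating simulated in [12] can attain the same speed.
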